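\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{Matching Graphs with Community Structure:\\ A Cauchy--Schwarz Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The achievability theorem of Shirani, Garg and Erkip for typicality matching of correlated graphs with known communities is considered, and a short, self-contained proof is given. Each incorrect labeling is excluded by one application of Markov's inequality. The expectation involved is bounded by the Cauchy--Schwarz inequality, because every correlated edge pair enters at most two factors. Neither the cycle decomposition nor the method of types is needed. The edge distributions may depend arbitrarily on the number of vertices, and the constant $4$ in the original condition is lowered to any constant above $2$. Furthermore, two examples show how the original statement has to be read: a maximum in it must be a minimum, and the typicality tolerance must be $o(\frac{\log n}{n})$.
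\end{abstract}

\section{Introduction}

Graph matching is the task of recovering the hidden vertex labels of one graph from a correlated graph whose labels are known. It models, for instance, the de-anonymization of a social network by comparison with a public one. The basic theoretical question is how much edge correlation makes recovery possible.

This question has been studied under several models. For Erd\H{o}s--R\'enyi graphs with binary or Gaussian edges, thresholds were obtained in \cite{CK16,CK17,WXY}, and for binary graphs with two communities in \cite{RS}. These analyses evaluate generating functions along the cycles of an incorrect permutation. For general finite edge alphabets, Shirani, Garg and Erkip introduced the \emph{typicality matching scheme} \cite{SGE-ISIT}, and their main theorem in \cite[Theorem~2]{SGE} gives a condition for its success under the community structure model. The proof brings a permutation to a standard cycle form, splits the indices into four classes, and sums over quadruples of types. This yields an exponent equal to $\frac14$ of a divergence. Within the same framework they later obtained the coefficient $\frac13$, as well as a second exponent defined by an optimization over types \cite{SGE-J}. The latter is applied in \cite{SSGE} under a growth condition on the likelihood ratios.

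In this work, we prove \cite[Theorem~2]{SGE} without cycles, index classes or type counting. To each labeling we attach a product of bounded factors, one for each vertex pair. The product has mean at most one, and it is very large if the labeling is both typical and far from correct. Markov's inequality and a union bound then complete the proof, for all communities at once.

The closest earlier argument is \cite[Lemma~3]{SGE-perm}. It treats a single cycle without fixed points by Markov's inequality and a Cauchy--Schwarz split into odd and even indices. We replace that split by a case of Finner's inequality \cite{Finner}, which applies to every permutation and whose short proof is included. That variables read at most twice obey Chernoff bounds with half the usual exponent is known from \cite{GLSS}; see \cite{PRW} for the connection with Finner's inequality. Mixing a likelihood ratio with a constant is also a familiar device \cite{vdG}. Our contribution is to apply these ideas to typicality matching, with factors that are bounded uniformly over all edge distributions.

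Section \ref{sec:prelim} fixes the model and notation. Section \ref{sec:typ} bounds the probability that a permuted sequence is typical, and Section \ref{sec:main} states the matching theorem. Section \ref{sec:converse} gives the two examples, and Section \ref{sec:conclusion} is a summary. The proofs are collected in the Appendix.

\section{Preliminaries}
\label{sec:prelim}

We first restate the model of \cite{SGE}, and then introduce typicality and the product inequality. Logarithms are natural, $[n]=\{1,\dots,n\}$, and $D(\cdot\|\cdot)$ is the Kullback--Leibler divergence.

\subsection{Problem Formulation}

The number of communities $c\geq1$ and the edge alphabet $\cX=\{0,\dots,l-1\}$ are fixed. The community sizes and the edge distributions may vary with $n$.

\begin{Definition}[\textbf{Correlated Graphs with Communities}]
The label set $[n]$ is partitioned into communities $\cC_1,\dots,\cC_c$ of sizes $n_i=\Theta(n)$. For $i\leq j$, the \emph{block} $\cE_{ij}$ consists of the unordered pairs $\{u,v\}$ with $u\in\cC_i$, $v\in\cC_j$ and $u\neq v$. Its size is $N_{ij}=n_in_j$ if $i<j$, and $N_{ii}=\binom{n_i}{2}$. A pair $e\in\cE_{ij}$ carries the value $X_e$ in the first graph and $Y_e$ in the second, where $(X_e,Y_e)$ has law $P_{ij}$ on $\cX^2$. The variables $(X_e,Y_e)$ are independent across pairs $e$.
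\end{Definition}

\begin{Definition}[\textbf{Matching with Side-information}]
An algorithm observes the first graph with its labels and the second without them. It also knows the laws $P_{ij}$ and the community of every vertex. It outputs a labeling of the second graph, and it \emph{succeeds} if a uniformly chosen vertex receives its true label with probability tending to one as $n\to\infty$.
\end{Definition}

A labeling that respects the communities corresponds to a permutation $\pi$ of $[n]$ with $\pi(\cC_i)=\cC_i$ for all $i$: the vertex given the label $u$ has true label $\pi(u)$. The number of mislabeled vertices is the number $k(\pi)$ of points moved by $\pi$. The rule $\pi(\{u,v\})=\{\pi(u),\pi(v)\}$ permutes each block, and the labeling aligns $X_e$ with $Y_{\pi(e)}$.

\subsection{Permutations and Typical Sequences}

\begin{Definition}[\textbf{Typical Permutation}]
\label{def:typ}
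Let a finite set $\cE$ be partitioned into blocks $\cE_b$ of sizes $N_b$. Let $(X_e,Y_e)$, $e\in\cE$, be independent, with law $P_b$ on $\cX^2$ for $e\in\cE_b$. A permutation $\tau$ of $\cE$ that preserves each block is \emph{$\epsilon$-typical} if the frequencies
\[
T_b(x,y)=\frac{1}{N_b}\big|\{e\in\cE_b:(X_e,Y_{\tau(e)})=(x,y)\}\big|
\]
satisfy $|T_b(x,y)-P_b(x,y)|\leq\epsilon$ for all $b,x,y$.
\end{Definition}

For a law $P$ on $\cX^2$ with marginals $P_X$ and $P_Y$, we write
\[
P^{[t]}=tP+(1-t)P_XP_Y .
\]
The pair $(X_e,Y_{\tau(e)})$, $e\in\cE_b$, has law $P_b$ if $\tau(e)=e$, and law $P_b^{[0]}$ otherwise. Hence, if $\tau$ fixes a fraction $t$ of $\cE_b$, the average of these laws over the block is $P_b^{[t]}$.

The dependence among these pairs is handled by the following case of Finner's inequality \cite{Finner}.

\begin{Lemma}
\label{lem:cs}
Let $F_1,\dots,F_s$ be nonnegative functions of independent finite-valued random variables $Z_1,\dots,Z_m$. If each variable is an argument of at most two of the functions, then
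\[
\E\prod_{j}\sqrt{F_j}\leq\prod_{j}\sqrt{\E F_j}.
\]
\end{Lemma}

\section{Typicality of Permuted Sequences}
\label{sec:typ}

The next bound requires only an upper estimate of the number of fixed points in each block.

\begin{Theorem}
\label{th:perm}
In the setting of Definition \ref{def:typ}, suppose that $\tau$ fixes at most $\beta_bN_b$ elements of $\cE_b$, where $\beta_b\in[0,1]$. Put $M_b=P_b^{[\beta_b]}$. Let $\gamma\in(0,1)$ satisfy $\gamma P_b\leq M_b$ entrywise for all $b$, as is the case when $\gamma\leq\min_b\beta_b$. Then $\tau$ is $\epsilon$-typical with probability at most
\begin{equation}
\label{eq:perm}
\exp\Big(-\frac{1-\gamma}{2}\sum_bN_bD(P_b\|M_b)+\frac{l^2\epsilon|\cE|}{2}\log\frac1\gamma\Big).
\end{equation}
\end{Theorem}

\begin{Remark}
For a single block with a fixed law $P$, any $\gamma$ below the least positive entry of $P$ is admissible, since $P_X(x)P_Y(y)\geq P(x,y)^2$. This gives the exponent of \cite[Theorem~1]{SGE} with $\frac14$ replaced by any coefficient below $\frac12$. The factor multiplying $\epsilon$ then depends on $P$, unlike the one stated there, and it has to. Indeed, let $X=Y$ be Bernoulli$(p)$ and $\epsilon=2p$. A permutation without fixed points is then typical with probability tending to one, whereas $D(P\|P^{[0]})/\epsilon\to\infty$ as $p\to0$.
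\end{Remark}

\section{Matching Pairs of Correlated Graphs}
\label{sec:main}

The typicality matching scheme forms the set $\widehat\Sigma$ of all labelings that respect the communities and whose permutation of the vertex pairs is $\epsilon$-typical for the blocks $\cE_{ij}$. This set is determined by the observations. The scheme outputs a uniformly chosen member of $\widehat\Sigma$, or an arbitrary labeling if $\widehat\Sigma$ is empty.

A \emph{profile} is a real vector $a=(a_1,\dots,a_c)$ with $1\leq a_i\leq n_i$. Put $|a|=\sum_ia_i$ and
\begin{gather*}
\beta_{ij}=\frac{a_ia_j}{n_in_j}\quad(i<j),\qquad
\beta_{ii}=\frac{a_i(a_i-1)}{n_i(n_i-1)},\\
\Phi(a)=\sum_{i\leq j}N_{ij}\,D\big(P_{ij}\,\big\|\,P_{ij}^{[\beta_{ij}]}\big).
\end{gather*}

\begin{Theorem}
\label{th:main}
Let $\kappa>2$ be a constant. Suppose that for every $\delta>0$ and all sufficiently large $n$, every profile with $|a|\leq(1-\delta)n$ satisfies
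\begin{equation}
\label{eq:cond}
\Phi(a)\geq\kappa\,(n-|a|)\log n .
\end{equation}
Then the typicality matching scheme succeeds for every tolerance with $\epsilon=\omega(\frac1n)$ and $\epsilon=o(\frac{\log n}{n})$.
\end{Theorem}

\begin{Remark}
\label{rem:reading}
Put $a_i=n\alpha_i$ and $|a|=n\alpha$, and divide by $n^2$. For $\kappa=4$, inequality \eqref{eq:cond} becomes that of \cite[Theorem~2]{SGE}. Two points of that statement need care.
\begin{itemize}
\item It is printed with a maximum over the profiles of a given sum. The union bound in its proof needs the minimum, which is the reading adopted here. The two readings agree for $c=1$, and the printed one is false for $c=2$.
\item The scheme is defined there with $\epsilon=\omega(\frac1n)$ and analyzed with $\epsilon=O(\frac{\log n}{n})$. Achievability requires just one valid tolerance, and a tolerance of exact order $\frac{\log n}{n}$ can fail.
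\end{itemize}
Both negative claims are established in Section \ref{sec:converse}.
\end{Remark}

For Erd\H{o}s--R\'enyi graphs we obtain the following. The case $\lambda=8$ is \cite[Corollary~1]{SGE}.

\begin{Corollary}
\label{cor:er}
Let $c=1$, $P=P_{11}$ and $\lambda>4$. The scheme succeeds, with $\epsilon$ as in Theorem \ref{th:main}, if for every $\delta>0$ and all sufficiently large $n$,
\[
D(P\|P^{[\alpha]})\geq\lambda(1-\alpha)\frac{\log n}{n},\qquad 0\leq\alpha\leq1-\delta .
\]
\end{Corollary}

\section{Converse Results}
\label{sec:converse}

The following examples justify Remark \ref{rem:reading}. They play no part in the proof of Theorem \ref{th:main}. The hidden labeling is taken to be uniformly random.

\begin{Proposition}
\label{prop:ex}
i) There is a model with $c=2$ that satisfies the condition of \cite[Theorem~2]{SGE} with the maximum, and in which no algorithm succeeds.

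ii) There is a model with $c=1$ that satisfies \eqref{eq:cond} with $\kappa=4$, and in which the typicality matching scheme fails whenever $\epsilon=\Omega(\frac{\log n}{n})$.
\end{Proposition}

\section{Conclusion}
\label{sec:conclusion}

We have derived the achievability theorem for typicality matching with known communities from a single moment bound. The argument uses nothing about a permutation of the edges beyond its number of fixed points in each block. It needs no regularity of the edge distributions, and it improves the constant from $4$ to any $\kappa>2$. The extension to unknown communities and the mutual information converse \cite[Theorems~3 and~4]{SGE} are separate statements and were not considered here.

\appendix

\subsection{Proof of Lemma \ref{lem:cs}}

Let $\E_m$ denote the average over $Z_m$ with the other variables held fixed. At most two factors involve $Z_m$, so the Cauchy--Schwarz inequality gives
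\[
\E_m\prod_j\sqrt{F_j}\leq\prod_j\sqrt{\E_mF_j}.
\]
(If only one factor involves $Z_m$, pair it with the constant $1$.) The functions $\E_mF_j$ of $Z_1,\dots,Z_{m-1}$ again satisfy the hypothesis. Repeating the step for $Z_{m-1},\dots,Z_1$ proves the lemma. \hfill$\square$

\subsection{Proof of Theorem \ref{th:perm}}

On $\cX^2$ define $r_b=P_b/M_b$, with $0/0=0$, and
\[
f_b=\gamma+(1-\gamma)r_b .
\]
This function has three properties.
\begin{enumerate}
\item[(a)] $\gamma\leq f_b\leq1/\gamma$, because $0\leq r_b\leq1/\gamma$.
\item[(b)] $\E_{P_b}\log f_b\geq(1-\gamma)D(P_b\|M_b)$, because concavity gives $\log f_b\geq(1-\gamma)\log r_b$.
\item[(c)] The mean of $f_b$ under $P_b^{[t]}$ is at most $1$ for $0\leq t\leq\beta_b$. Indeed, $M_b$ lies entrywise between $P_b$ and $P_b^{[0]}$, so $(P_b-P_b^{[0]})(f_b-1)\geq0$. Summing over $\cX^2$ shows that the mean is nondecreasing in $t$, and it equals $1$ at $t=\beta_b$.
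\end{enumerate}

Put $F_e=f_b(X_e,Y_{\tau(e)})$ for $e\in\cE_b$, and $W=\prod_{e\in\cE}\sqrt{F_e}$. By (c), the numbers $\E F_e$ have arithmetic mean at most $1$ over each block, so their product is at most $1$. The independent variables $Z_e=(X_e,Y_e)$ each enter only $F_e$ and $F_{\tau^{-1}(e)}$. Lemma \ref{lem:cs} therefore gives
\[
\E W\leq\prod_e\sqrt{\E F_e}\leq1 .
\]
On the other hand, if $\tau$ is $\epsilon$-typical, then (a) and (b) give
\begin{align*}
2\log W&=\sum_bN_b\sum_{x,y}T_b(x,y)\log f_b(x,y)\\
&\geq\sum_bN_b\Big((1-\gamma)D(P_b\|M_b)-l^2\epsilon\log\frac1\gamma\Big).
\end{align*}
Markov's inequality applied to $W$ yields \eqref{eq:perm}. \hfill$\square$

\subsection{Proof of Theorem \ref{th:main}}

By Chebyshev's inequality, the true labeling lies outside $\widehat\Sigma$ with probability at most $\sum_{i\leq j}l^2/(N_{ij}\epsilon^2)$, which tends to zero since $n\epsilon\to\infty$. It therefore suffices to show, for each fixed $\delta>0$, that with probability tending to one $\widehat\Sigma$ contains no $\pi$ with $k(\pi)\geq\delta n$.

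Fix $\eta\in(0,1)$ such that $\rho=\kappa(1-\eta)^2/2>1$, and put $\gamma=\eta^2/2$. Take $n$ so large that $\eta^2n_i\geq2$ for all $i$ and that the hypothesis holds with $(1-\eta)\delta$ in place of $\delta$.

Suppose that $\pi$ fixes $m_i$ points of $\cC_i$ and moves the other $k_i$, where $k=\sum_ik_i\geq\delta n$. We use a profile that slightly overstates the fixed points:
\[
a_i=m_i+\eta k_i,\qquad n-|a|=(1-\eta)k .
\]
Since $a_i\geq\eta n_i\geq2$, we have $a_i-1\geq a_i/2$, and so $\beta_{ij}\geq\gamma$ for all $i\leq j$.

Next, $\pi$ fixes at most $\beta_{ij}N_{ij}$ pairs in $\cE_{ij}$. For $i<j$ it fixes $m_im_j\leq a_ia_j$ pairs. A pair in $\cE_{ii}$ is fixed only if its endpoints are both fixed or are swapped. There are at most $\binom{m_i}{2}+\frac{k_i}{2}$ such pairs, and this is at most $\frac12a_i(a_i-1)$ because
\begin{align*}
a_i(a_i-1)-m_i(m_i-1)&=\eta k_i(a_i+m_i-1)\\
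&\geq k_i\,\eta^2n_i/2\geq k_i .
\end{align*}

Theorem \ref{th:perm}, inequality \eqref{eq:cond} and $\gamma\leq\eta$ now give
\[
\Pr(\pi\in\widehat\Sigma)\leq e^{-\frac{1-\eta}{2}\Phi(a)+C\epsilon n^2}\leq n^{-\rho k}e^{C\epsilon n^2},
\]
where $C=l^2\log(1/\gamma)$ is a constant. At most $\binom nk k!\leq n^k$ permutations move exactly $k$ points. Hence $\widehat\Sigma$ contains some $\pi$ with $k(\pi)\geq\delta n$ with probability at most
\[
e^{C\epsilon n^2}\sum_{\delta n\leq k\leq n}n^{-(\rho-1)k}\leq n\,e^{C\epsilon n^2-(\rho-1)\delta n\log n}.
\]
This tends to zero because $\epsilon n^2=o(n\log n)$. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:er}}

The function $t\mapsto D(P\|P^{[t]})$ is convex and nonnegative on $[0,1]$ and vanishes at $1$, so it is nonincreasing. For the profile $a=\alpha n$ we have $\beta_{11}\leq\alpha$. Thus, for $\alpha\leq1-\delta$,
\[
\Phi(a)\geq\binom n2D(P\|P^{[\alpha]})\geq\frac{\lambda(n-1)}{2n}(n-a)\log n,
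\]
and Theorem \ref{th:main} applies with any $\kappa\in(2,\lambda/2)$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:ex}}

i) Let $n_1=\lfloor n/2\rfloor$. On $\cE_{11}$ let $X_e=Y_e$ be a fair bit, and on the other blocks let $X_e$ and $Y_e$ be independent fair bits. Given $\alpha\leq1-\delta$, choose $a_i=\alpha n_i$. Then $\beta_{11}\leq(1-\delta)^2$, and the formula for $\Phi$ gives
\[
\Phi(a)=N_{11}\log\frac{2}{1+\beta_{11}}=\Omega(n^2).
\]
So the condition with the maximum holds. However, permuting the labels of $\cC_2$ in the second graph leaves the joint law unchanged. Given the observations these labels are therefore uniformly distributed, and any algorithm finds at most one of them on average.

ii) Let $p=3\sqrt{(\log n)/n}$, and for large $n$ set
\[
P(0,1)=P(1,0)=p,\qquad P(0,0)=1-2p .
\]
Every entry of $P-P^{[0]}$ has absolute value $p^2$. The law $P^{[\beta]}$ gives mass $1-(1-\beta)p^2$ to the support of $P$, so Jensen's inequality gives $D(P\|P^{[\beta]})\geq(1-\beta)p^2$. Hence, for large $n$,
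\[
\Phi(a)\geq\tfrac12(n-a)(n+a-1)p^2\geq4(n-a)\log n .
\]

Suppose that $\epsilon\geq t\frac{\log n}{n}$ for a constant $t\in(0,1]$, and put $\delta=t/36$. A permutation with $k(\pi)\leq\delta n$ moves at most a fraction $2\delta$ of the pairs. Its expected frequencies are thus within $2\delta p^2\leq\epsilon/2$ of $P$. Each frequency has variance $O(n^{-2})$, since each of its summands is independent of all but at most two others. By Chebyshev's inequality, each such $\pi$ is typical with probability $1-o(1)$, uniformly in $\pi$.

By Markov's inequality, at least half of these permutations lie in $\widehat\Sigma$ with probability $1-o(1)$, and then $|\widehat\Sigma|\geq\frac12\lfloor\delta n\rfloor!$. At most $n^{1+\delta n/2}=o(\lfloor\delta n\rfloor!)$ permutations have $k(\pi)\leq\delta n/2$. The output therefore mislabels more than $\delta n/2$ vertices with probability tending to one. \hfill$\square$

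\end{document}
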